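# Clustering the Degree-Corrected Block Model with Outliers, Node by Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the degree-corrected stochastic block model with adversarial outliers and show that robustness is a local matter. Each inlier has a *margin*, its expected excess of edges to its own cluster. First, the modularity semidefinite program with triangle inequalities is exact on the inliers whenever each of them has fewer outlier neighbors than a small multiple of its margin. The total number of outliers and the largest degree are unrestricted. Second, in networks with a bulk of comparable degrees and a possibly heavy tail, a polynomial-time algorithm correctly labels every inlier whose margin exceeds both the noise level and $1+\varepsilon$ times the number of outliers. This holds even when the outliers are polynomially too many for exact recovery. A lower bound shows that the constant $1$ is optimal.

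## 1 Introduction

Real networks combine community structure, very uneven degrees, and nodes that follow no pattern at all. Cai and Li (2015) introduced the block model with arbitrary outliers and clustered it by semidefinite programming (SDP). Chen, Li and Xu (2018) gave an SDP for the degree-corrected stochastic block model (DCSBM) without outliers. Qian, Chen and Minca (2019), henceforth QCM, treated both features together. To our knowledge, theirs is still the best exact recovery theorem for this model.

In the notation of Section 2, QCM assume that all connectivities have the same order $p$. For every choice of tuning parameters, their theorem requires the density gap $\delta$ to satisfy
$$\delta\gtrsim \sqrt{\frac{p\log n}{\theta_{\min}G_{\min}}}+\frac{\theta_{\max}}{\theta_{\min}}\frac{\sqrt{np\log n}}{G_{\min}}+\frac{m\sqrt r}{\theta_{\min}G_{\min}}+\frac1{G_{\min}}\sqrt{\frac{mn\bar\theta p}{\theta_{\min}}}. \tag{1.1}$$
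The second term excludes heavy tails at logarithmic average degree, even without outliers. The last two terms compare the total number $m$ of outliers with the weakest inlier. Once that comparison fails, nothing is claimed about any node.

A related line of work studies corrupted block models without degree correction (Makarychev, Makarychev and Vijayaraghavan, 2016; Liu and Moitra, 2022; Ding et al., 2023, 2025; Hopkins et al., 2026). These results tolerate many corruptions and bound the fraction of errors. They do not say which nodes are labeled correctly.

### 1.1 Our Contributions

**Exact recovery under a local condition.** Let $z_i\le m$ be the number of outliers adjacent to inlier $i$. Theorem 1 replaces (1.1) by
$$\delta\gtrsim \sqrt{\frac{p\log n}{\theta_{\min}G_{\min}}}+\frac{\sqrt{np}}{G_{\min}}+\max_i\frac{z_i}{\theta_iG_{\min}}. \tag{1.2}$$
The first two terms are those of the outlier-free theorem of Chen, Li and Xu. The third has the optimal order. Neither $\theta_{\max}$ nor $m$ appears, so the outliers may even outnumber the inliers.

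**Recovery node by node.** Theorem 2 protects each inlier against any number of outliers below its own margin, however they are wired. For Pareto weights and logarithmic average degree, exact recovery is impossible beyond $O(\log n)$ outliers. Yet all sufficiently large hubs remain correctly labeled under polynomially many. The difficulty is that the adversary then has enough edges to attack every neighbor of a hub.

**Optimality.** Theorem 3 shows that the margin is the true limit for each node. As a by-product, Theorem 4 gives the exact recovery threshold for finite-mean weight distributions bounded away from zero.

Several tools are borrowed. Triangle inequalities were used for modularity by Agarwal and Kempe (2008), and in an SDP for noisy clustering by Mathieu and Schudy (2010). Comparing with a solution that keeps a nontrivial outlier block follows Cai and Li, although our construction differs. Our filter combines the filtering idea of robust statistics (Diakonikolas et al., 2016; Acharya et al., 2022) with the vertex cover pricing of Bar-Yehuda and Even (1981). Peeling to a core goes back to Alon and Kahale (1997), and a final vote is standard (Gao et al., 2018).

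### 1.2 Notation

We write $X\succeq0$ for positive semidefiniteness, $X\ge0$ for entrywise nonnegativity, $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product, and $J$ for the all-one matrix. For node sets, $e(S,T)=\sum_{i\in S,j\in T}A_{ij}$. For a vector $f$, $f(S)=\sum_{i\in S}f_i$. The symbols $\gtrsim$ and $\asymp$ hide constant factors.

## 2 Problem Setup

The nodes consist of a set $I$ of $n$ inliers and a set $O$ of $m$ outliers. The inliers form $r\ge2$ clusters $C_1,\dots,C_r$ of sizes $l_a\ge2$. Distinct inliers $i\in C_a$ and $j\in C_b$ are joined independently with probability $P_{ij}=\theta_i\theta_jB_{ab}\le1$, where $\theta_i>0$ and $B$ is symmetric. We use the same formula to define $P_{ii}$, but the graph has no loops.

An adversary who knows the parameters and sees the inlier graph chooses all edges that meet $O$. We observe only the adjacency matrix $A$.

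Following QCM, put
$$G_a=\sum_{i\in C_a}\theta_i,\qquad H_a=\sum_bB_{ab}G_b,\qquad \bar\theta=\frac1n\sum_{i\in I}\theta_i .$$
Their density gap $\delta$ and tuning parameter $\lambda$ satisfy
$$\max_{a\ne b}\frac{B_{ab}+\delta}{H_aH_b}<\lambda<\min_a\frac{B_{aa}-\delta}{H_a^2}. \tag{2.1}$$

## 3 Algorithms: Convex Relaxation and Filtering

Let $d$ be the degree vector. We drop the diagonal penalty of QCM and impose triangle inequalities:
$$\begin{aligned}\max_X\quad&\langle A-\lambda dd^T,X\rangle\\ \text{subject to}\quad&X\succeq0,\quad X\ge0,\quad X_{ii}=1,\\&X_{ij}+X_{ik}-X_{jk}\le1\quad\text{for all }i,j,k.\end{aligned}\tag{3.1}$$

For the node-by-node guarantee we first filter the graph. Each node carries a *charge* $x_j\in[0,1]$, initially $0$, and $R=\{j:x_j<1\}$ is the set of retained nodes. A *round* takes nonnegative weights on the edges inside $R$, not all zero. It raises each $x_j$ by $t$ times the total weight of the edges at $j$, where $t$ is the largest value that keeps all charges at most $1$.

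**Algorithm 1** (parameters $r,\lambda,\tau,\rho,\sigma$).

1. While some $k\in R$ has more than $\tau$ neighbors in $R$, run a round with weight $1$ on the edges from $k$ into $R$. Call $k$ the center of the round.
2. While some matrix $X\succeq0$, $X\ge0$, indexed by $R$ and of trace one, has $\langle A_{RR}-\rho J,X\rangle>\sigma$, run a round with weight $X_{ij}$ on each edge $ij$.
3. Solve (3.1) on the graph induced on $R$, using its degrees $d$. Among the classes of the equivalence relation $X_{ij}=1$, let $\hat C_1,\dots,\hat C_r$ have the largest total degrees $\hat F_b=d(\hat C_b)$.
4. Give every node $i$, retained or not, a label $b$ that maximizes
$$V_b(i)=\frac1{\hat F_b}\sum_{j\in\hat C_b}A_{ij}(1-x_j).$$

Every round removes a node from $R$, so the algorithm solves $O(n+m)$ semidefinite programs of polynomial size. It does not need to know $m$ or the individual weights $\theta_i$.

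## 4 Theoretical Guarantees

### 4.1 Additional Notation and Preliminary Facts

For $i\in C_a$ let $f_i=\theta_iH_a$, which is its expected inlier degree plus $P_{ii}$. Put $F_a=f(C_a)$ and $M_{ab}=B_{ab}/(H_aH_b)$. Then
$$P_{ij}=f_if_jM_{ab},\qquad\sum_bM_{ab}F_b=1. \tag{4.1}$$
Throughout we assume, for some $\gamma\in(0,1]$ and some constant $K$, that
$$M_{ab}\le(1-\gamma)\lambda\quad(a\ne b),\qquad(1+\gamma)\lambda\le M_{aa}\le K\lambda. \tag{4.2}$$
Define
$$\kappa=\gamma\lambda F_{\min},\qquad\Delta_i=2\kappa f_i,\qquad\omega=\max_a\sum_bM_{ab}l_b .$$
We call $\Delta_i$ the *margin* of $i$. By (4.1), $\lambda F_{\min}\le1$, and hence $\kappa\le\sqrt{\gamma\kappa}\le\gamma$.

In the *planted model*, $B_{aa}=p$ and $B_{ab}=q<p$ for $a\neq b$. It is *balanced* if all $G_a$ equal one value $G$. In that case we may take $\lambda=(p+q)/(2H_1^2)$, $\gamma=(p-q)/(p+q)$ and $K=2$, which gives $\Delta_i=(p-q)\theta_iG$.

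### 4.2 Guarantee for Perfect Clustering

**Theorem 1.** *There is a constant $C=C(K)$ with the following property. Suppose that*
$$\gamma\kappa f_{\min}\ge C\log n\qquad\text{and}\qquad\kappa^2\ge C\omega. \tag{4.3}$$
*Then the following holds with probability at least $1-1/n$ over the inlier graph. For any number of outliers, wired in any way such that*
$$z_i:=e(i,O)\le\frac{\Delta_i}{400K}\qquad\text{for all }i\in I, \tag{4.4}$$
*every solution $\hat X$ of (3.1) has $\hat X_{ij}=1$ for inliers in the same cluster and $\hat X_{ij}=0$ for inliers in different clusters.*

Suppose, as QCM do, that all $B_{ab}\asymp p$ and that (2.1) holds. Then $H_a\asymp H:=n\bar\theta p$ and $\lambda\asymp p/H^2$. So (4.2) holds with $K\asymp1$ and $\gamma\asymp\delta/p$. Moreover,
$$\kappa\asymp\delta G_{\min}/H,\qquad\Delta_i\asymp\delta\theta_iG_{\min},\qquad\omega\asymp np/H^2 .$$
Conditions (4.3) and (4.4) therefore reduce to (1.2), and Theorem 1 covers every instance that their theorem covers. Three further comparisons are useful.

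- The last term of (1.1) forces $m\lesssim\delta^2\theta_{\min}G_{\min}^2/(n\bar\theta p)$. Even with the crude bound $z_i\le m$, we allow $m\asymp\delta\theta_{\min}G_{\min}$, which is larger by a factor of order at least $rp/\delta$.
- The spectral term improves by the factor $(\theta_{\max}/\theta_{\min})\sqrt{\log n}$.
- We need no lower bound on the off-diagonal entries of $B$, and the clusters need not have comparable average weights.

### 4.3 Guarantee for Individual Nodes

Fix $0<\tau_-\le\tau_+$. Call $W=\{i\in I:\tau_-\le f_i\le\tau_+\}$ the *bulk* and $L=I\setminus W$ the *tail*. Put $\Gamma=2n\tau_+/(\gamma F_{\min})$. The *realized margin* of $i\in C_a$ is
$$\hat\Delta_i=F_{\min}\,\min_{b\ne a}\Big(\frac{e(i,C_a)}{F_a}-\frac{e(i,C_b)}{F_b}\Big).$$

**Theorem 2.** *Let $0<\varepsilon\le1/4$ and $\zeta=c_1\varepsilon^2/K$, where $c_1>0$ is a small absolute constant. There is $\eta=\eta(\varepsilon,K)>0$ with the following property. Suppose that*
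$$f(L)\le\eta\gamma F_{\min},\qquad\gamma\kappa\tau_-\ge\varepsilon\log n+\eta^{-1}\log\Gamma,\qquad\sqrt{\tau_+}+\lambda\tau_+^2(m+1)\le\eta\kappa\tau_-. \tag{4.5}$$
*Run Algorithm 1 with $\tau=\tau_+/\zeta^2$, $\rho=\lambda\tau^2/\zeta^2$ and $\sigma=\sqrt\tau/\zeta^2$. With probability at least $1-n^{-\eta}$, for every wiring of the $m$ outliers, the following hold under one permutation of the labels.*

*(a) Every inlier with $f_i\ge\tau_-$ and $\hat\Delta_i>(1+\varepsilon)m+\varepsilon\Delta_i$ is labeled correctly.*

*(b) So is every inlier with $f_i\ge\tau_-$, $\gamma\Delta_i\ge100K\varepsilon^{-2}\log n$ and*
$$m\le(1-3\varepsilon)\Delta_i .$$

*(c) The sum of $f_i$ over the mislabeled inliers is at most $\varepsilon f(I)$.*

For an example, take the planted model with a fixed number of equal-sized clusters, a fixed ratio $p/q$, and $np=\log n$. Draw the weights independently from a Pareto law of shape $\alpha>1$, capped at $p^{-1/2}$. Condition (1.1) fails even for $m=0$.

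In contrast, for every small fixed $\varepsilon$ and every $m=o(n)$, condition (4.5) holds with high probability for suitable $\tau_\pm\asymp\log n$. Let $m=n^\beta$ with $0<\beta<\min(1/2,1/\alpha)$. Then $n^{1-\alpha\beta+o(1)}$ nodes have margin above $m/(1-3\varepsilon)$, and all of them are labeled correctly.

### 4.4 Optimality

**Theorem 3.** *Fix a planted model without outliers and a node $i$ with $\theta_i\theta_jp\le1$ for all $j\ne i$. Let*
$$\mu=\max_{b=1,2}\sum_{j\in C_b\setminus\{i\}}\frac{(p-q)\theta_i\theta_j}{1-q\theta_i\theta_j},\qquad m\ge\mu+3\sqrt\mu .$$
*Consider the instances obtained by placing $i$ in cluster $1$ or $2$ and declaring at most $m$ other nodes to be outliers. On one of them, with a suitable adversary, any given estimator of the label of $i$ errs with probability at least $1/3$. This holds even if the estimator knows $\theta,p,q$ and the original labels of all other nodes.*

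In the balanced case with $p\theta_i\theta_{\max}\to0$ and $\Delta_i\to\infty$, we have $\mu+3\sqrt\mu=(1+o(1))\Delta_i$. Moving $i$ and deleting that many nodes changes each $G_a$ by $o(\gamma G)$, so the margins are asymptotically unchanged. Hence the order of (4.4) and the leading constant in Theorem 2(b) cannot be improved. We do not claim that the constant in (4.4) or the second condition in (4.3) is optimal.

Finally, fix $r$, $p_0>q_0>0$, $m_0\ge0$, and a law $\nu$ of mean one whose support has minimum $\theta_0>0$. Consider planted models with
$$p=\frac{p_0\log n}n,\qquad q=\frac{q_0\log n}n,\qquad m=\lfloor m_0\log n\rfloor.$$
Call a sequence of them *admissible* if $l_a/n\to1/r$, all $\theta_i\ge\theta_0$, and the empirical weight distribution of each cluster converges weakly to $\nu$ with mean tending to one. Put
$$\phi(t)=\frac{p_0(1-e^{-t})+q_0(1-e^t)}r,\qquad\Phi=\sup_{t\ge0}\,\{\theta_0\phi(t)-m_0t\}.$$

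**Theorem 4.** *If $\Phi>1$, then along every admissible sequence Algorithm 1, suitably tuned, recovers all inliers with probability $1-o(1)$. If $\Phi<1$, every estimator fails with probability at least $1/4-o(1)$ along some admissible sequence, for a suitable adversary.*

For $r=2$, constant weights and $m_0=0$, this is the threshold of Abbe, Bandeira and Hall (2016). Theorems 3 and 4 are proved in the appendix.

## 5 Proof of Theorem 1

### 5.1 Roadmap of the Proof

The argument is entirely primal. Step 1 turns any feasible $X$ into a feasible $X'$ that is exact on the inliers and keeps almost the same average affinity between each outlier and each cluster. Step 2 shows that $X'$ is strictly better unless $X$ was already exact. The triangle inequalities make the gain from outlier edges linear in the inlier error.

We prove a deterministic statement, which Section 6 will reuse. Put $\xi=1/(100K)$.

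**Lemma 1.** *Consider a graph on a node set $R$ with degrees $d$. Let $U_a\subseteq C_a\cap R$, $U=\bigcup_aU_a$ and $Z=R\setminus U$. Suppose that for all $a,b$ and all $i\in U_a$:*

- (D1) $|e(i,U_b)-f_iM_{ab}F_b|\le\xi\gamma\lambda f_iF_b$;
- (D2) $|d_i-f_i|\le\xi\sqrt{\gamma\kappa}\,f_i$;
- (D3) $e(i,Z)\le\xi\kappa f_i$;
- (D4) $f(U_b)\ge(1-\xi\gamma)F_b$;
- (D5) $(A-P)_{UU}\preceq\xi\kappa\,\mathrm{diag}(f)_{UU}$.

*Then every solution of (3.1) on this graph agrees on $U\times U$ with the true partition matrix $X^*$.*

### 5.2 Step 1: Solution Candidate

Let $X$ be feasible, and write $X_{ij}=\langle v_i,v_j\rangle$ with unit vectors $v_i$. Define
$$D_a=d(U_a),\qquad\mu_a=\frac1{D_a}\sum_{i\in U_a}d_iv_i,\qquad y_{ja}=\langle v_j,\mu_a\rangle,\qquad g_{ab}=\langle\mu_a,\mu_b\rangle.$$
All $y_{ja}$ and $g_{ab}$ lie in $[0,1]$. Put $t_a=(1+\sum_{b\ne a}g_{ab})^{-1}$. Let $X'$ be the symmetric matrix with
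$$X'_{UU}=X^*,\qquad X'_{ZZ}=X_{ZZ},\qquad X'_{ij}=t_ay_{ja}\quad(i\in U_a,\ j\in Z).$$
It is nonnegative and has unit diagonal.

*Semidefiniteness.* Let $T=\mathrm{diag}(t_a)$. Diagonal dominance gives $g\preceq T^{-1}\preceq T^{-2}$. Thus $\mathrm{Id}-TgT$ is the Gram matrix of some vectors $o_1,\dots,o_r$, which we take orthogonal to every $v_j$. The vectors $t_a\mu_a+o_a$ are orthonormal. Assigning the $a$-th of them to all of $U_a$, and $v_j$ to each $j\in Z$, gives the Gram matrix $X'$.

*Triangle inequalities.* Averaging the constraints on $X$ shows that, for $j,k\in Z$,
$$y_{ja}+y_{ka}\le1+X_{jk},\qquad|y_{ja}-y_{ka}|\le1-X_{jk},\qquad y_{ja}+y_{jb}\le1+g_{ab}.$$
Since $t_a\le1$, the first two bounds settle all triples with exactly one node in $U$. Now take $i\in U_a$, $k\in U_b$ and $j\in Z$. If $a=b$, the rows of $i$ and $k$ in $X'$ coincide, and the constraints are immediate. If $a\ne b$, the only nontrivial constraint is $t_ay_{ja}+t_by_{jb}\le1$. It follows from the third bound, because $t_a,t_b\le(1+g_{ab})^{-1}$. Triples inside $U$ or inside $Z$ need no check. So $X'$ is feasible.

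### 5.3 Step 2: Comparison of the Objective Values

Let $E=A-\lambda dd^T$. For $i\in U_a$ put
$$u_i=v_i-\mu_a,\qquad w_{ib}=y_{ib}-\mathbf 1_{a=b},\qquad h_{ab}=g_{ab}-\mathbf 1_{a=b}=\frac1{D_a}\sum_{k\in U_a}d_kw_{kb}.$$
Then $w_{ia}\le0$, and $w_{ib}\ge0$ for $b\ne a$. The error $\mathcal L=\sum_{i\in U}\sum_bd_i|w_{ib}|$ vanishes only if $X_{UU}=X^*$. For $i\in U_a$ and $j\in U_b$,
$$X_{ij}-X^*_{ij}=(w_{ib}+w_{ja}-h_{ab})+\langle u_i,u_j\rangle .$$
Write $\langle E,X-X'\rangle=S_1+S_2+S_3$, where $S_1$ and $S_2$ collect these two terms and $S_3$ collects the entries between $U$ and $Z$.

**The $S_1$ term.** Let $\epsilon_{ib}=e(i,U_b)/(d_iD_b)-M_{ab}$. By (D2) and (D4), the ratio $f_iF_b/(d_iD_b)$ is within $4\xi\gamma$ of $1$. Hence (D1) gives $|\epsilon_{ib}|\le6K\xi\gamma\lambda=0.06\gamma\lambda$. Let $\bar\epsilon_{ab}$ be the $d$-weighted average of $\epsilon_{ib}$ over $i\in U_a$. Since $\sum_{j\in U_b}E_{ij}=d_iD_b(M_{ab}-\lambda+\epsilon_{ib})$, we get
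$$S_1=\sum_{a,b}\sum_{i\in U_a}w_{ib}\,d_iD_b\,(M_{ab}-\lambda+2\epsilon_{ib}-\bar\epsilon_{ab}).$$
By (4.2), the last factor has the sign opposite to $w_{ib}$ and absolute value at least $0.82\gamma\lambda$. Also $D_b\ge0.98F_{\min}$. Therefore $S_1\le-0.8\kappa\mathcal L$.

**The $S_2$ term.** The rank-one part of $E$ contributes nothing, because $\sum_{i\in U_a}d_iu_i=0$. Put $N_a=\sum_{i\in U_a}f_i\|u_i\|^2$ and
$$s_a=\sum_{i\in U_a}f_iu_i=\sum_{i\in U_a}(f_i-d_i)u_i .$$
By (D2) and Cauchy–Schwarz, $\|s_a\|^2\le\xi^2\gamma\kappa F_aN_a$. The inequality $2\langle s_a,s_b\rangle\le\|s_a\|^2F_b/F_a+\|s_b\|^2F_a/F_b$ and (4.1) give
$$\sum_{i,j\in U}P_{ij}\langle u_i,u_j\rangle=\sum_{a,b}M_{ab}\langle s_a,s_b\rangle\le\sum_a\frac{\|s_a\|^2}{F_a}\le\xi^2\kappa\sum_aN_a .$$
With (D5), this yields $S_2\le(\xi+\xi^2)\kappa\sum_aN_a$. Finally, $f_i\le1.02d_i$ and
$$\sum_{i\in U_a}d_i\|u_i\|^2=D_a(1-g_{aa})=\sum_{i\in U_a}d_i|w_{ia}|.$$
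Thus $S_2\le0.02\kappa\mathcal L$.

**The $S_3$ term.** Here $S_3=2\sum_a\sum_{i\in U_a,\,j\in Z}E_{ij}(X_{ij}-t_ay_{ja})$. Its rank-one part is
$$-2\lambda\sum_a\sum_{j\in Z}d_jD_a(1-t_a)y_{ja}\le0,$$
whatever the degrees in $Z$ are. Averaging $X_{ij}\le X_{kj}+1-X_{ik}$ over $k\in U_a$ gives $X_{ij}\le y_{ja}+|w_{ia}|$. Also $1-t_a\le\sum_{b\ne a}h_{ab}$. By (D3),
$$S_3\le2\xi\kappa\sum_a\sum_{i\in U_a}f_i\Big(|w_{ia}|+\sum_{b\ne a}h_{ab}\Big)\le0.03\kappa\mathcal L .$$

Altogether, $\langle E,X-X'\rangle\le-0.75\kappa\mathcal L$. An optimal $X$ must therefore have $\mathcal L=0$. This proves Lemma 1. ∎

### 5.4 Concluding the Proof

Apply Lemma 1 with $U_a=C_a$, so that (D4) is trivial. By (4.3) and Lemma 2 below, all inliers are $(\xi/2)$-typical with probability at least $1-1/(2n)$. Condition (4.4) says that $z_i\le\xi\kappa f_i/2$. Together these give (D1)–(D3).

The inlier matrix with entries $(A_{ij}-\mathbb EA_{ij})/\sqrt{f_if_j}$ has entries bounded by $1/f_{\min}$, and the variances in each row sum to at most $\omega$. By Lemma 3 and (4.3), its norm is at most $\xi\kappa$ with probability at least $1-n^{-5}$. Since $P-\mathbb EA$ is a nonnegative diagonal matrix on $I$, (D5) follows. ∎

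### 5.5 Technical Lemmas

For $0<s\le1$, call $i\in C_a$ *$s$-typical* if
$$|e(i,C_b)-f_iM_{ab}F_b|\le s\gamma\lambda f_iF_b\ \text{ for all }b,\qquad|e(i,I)-f_i|\le s\sqrt{\gamma\kappa}\,f_i .$$
Each tolerance is at least $s\kappa f_i$. By (4.2), an $s$-typical node has $\hat\Delta_i\ge(1-s)\Delta_i$.

**Lemma 2.** *Suppose that the cluster of $i$ contains a node $j\ne i$ with $s\kappa f_j\ge2$. Then $i$ fails to be $s$-typical with probability at most $4r\exp(-s^2\gamma\kappa f_i/(12K))$.*

*Proof.* Each count has mean within $P_{ii}$ of the stated center, and $P_{ii}=P_{ij}f_i/f_j\le s\kappa f_i/2$. By Bernstein's inequality, a sum of independent Bernoulli variables with mean at most $V$ deviates from its mean by $t\le V$ with probability at most $2e^{-t^2/(3V)}$. Take $t$ to be half the tolerance, with $V=K\lambda f_iF_b$ or $V=f_i$ respectively. ∎

**Lemma 3** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). *Let $\Xi$ be a symmetric matrix of dimension at most $n$ whose entries on and above the diagonal are independent and centered. Suppose that $|\Xi_{ij}|\le b$ and $\sum_j\mathbb E\Xi_{ij}^2\le v$ for all $i$. Then $\|\Xi\|\le C_1(\sqrt v+b\sqrt{\log n})$ with probability at least $1-n^{-5}$, where $C_1$ is an absolute constant.*

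## 6 Proof of Theorem 2

### 6.1 Roadmap of the Proof

Step 1 shows that the voting weight the adversary removes from the bulk, plus the voting weight the outliers keep, is at most about $m$. Step 2 finds a core on which Lemma 1 applies. The final vote then loses only about $m$ units of margin.

We take $\eta\le\zeta^8$ sufficiently small in terms of $\varepsilon$ and $K$. From (4.5),
$$\sigma+\rho m\le\zeta^2\kappa\tau_-,\qquad(m+1)\tau_+\le\eta\gamma F_{\min}. \tag{6.1}$$
Let $Y$ be the set of bulk nodes that are not $\zeta$-typical, and let $Q=\{i\in I:f_i\le4\tau\}$. The next lemma, proved in Appendix A, concerns only the inlier graph. The rest of the proof is deterministic.

**Lemma 4.** *With probability at least $1-n^{-\eta}$, the following hold for all inliers $i$.*

- (E1) $|Y|\tau_+\le\eta\gamma F_{\min}$ *and* $e(L,I)\le\zeta\gamma F_{\min}/2$.
- (E2) *If $f_i\ge\tau_-$, then $e(i,L\cup Y)\le\zeta\kappa f_i$ and $e(i,C_b)\le(8K/\varepsilon)\lambda f_iF_b$ for all $b$.*
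- (E3) *If $f_i\le\tau_+$, then $e(i,I)\le\zeta\tau$. If $f_i>4\tau$, then $e(i,W)\ge2\tau$.*
- (E4) $\|(A-\mathbb EA)_{QQ}\|\le\zeta\sigma$.
- (E5) *If $\gamma\Delta_i\ge100K\varepsilon^{-2}\log n$, then $i$ is $\varepsilon$-typical.*

On $Q$ we have $P_{ij}\le16K\lambda\tau^2\le\zeta\rho$. Hence (E4) implies
$$\langle A_{QQ},X\rangle\le\zeta\big(\rho\langle J,X\rangle+\sigma\,\mathrm{tr}X\big)\qquad\text{whenever }X\succeq0,\ X\ge0. \tag{6.2}$$

### 6.2 Step 1: Accounting for the Charges

A *hub round* is a round of line 1 whose center is an inlier $k$ with $f_k>\tau_+$. All other rounds are *regular*. Write $x_j=x'_j+x''_j$, where $x'_j$ comes from regular rounds and $x''_j$ from hub rounds.

In line 1 the center receives more than $\tau$ times the charge of each neighbor. So one center gives any neighbor at most $1/\tau$ in total. By (E2),
$$x''_j\le e(j,L)/\tau\le\zeta\gamma\qquad(j\in W). \tag{6.3}$$
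In particular, every removed bulk node has $x'_j\ge1/2$.

Each edge charges its two endpoints equally. Therefore, if edges meeting a set carry at least a fraction $1-\zeta$ of the weight in a round, the complement of the set receives at most $\chi:=(1+\zeta)/(1-\zeta)$ times the charge that the set receives.

*Line 1.* In a regular round, the center is an outlier or, by (E3), has at most $\zeta\tau$ inlier neighbors. So the observation applies to $O$. The regular charge placed on inliers in line 1 is thus at most $\chi m\le2m$, and at most $4m$ bulk nodes are removed there.

Let $O_1$ be the set of inliers outside $Q$ that survive line 1. By (E3), each has at least $\tau$ neighbors among these removed bulk nodes, and each bulk node has at most $\zeta\tau$ inlier neighbors. Hence $|O_1|\le4\zeta m$.

*Line 2.* By (6.2), the edges inside $Q$ carry at most a fraction $\zeta$ of the weight in each round. So the observation applies to $O\cup O_1$ in every regular round of either line. Thus $x'(W)\le\chi\,(x(O)+4\zeta m)$, and consequently
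$$x'(W)+\sum_{j\in O}(1-x_j)\le\chi(1+4\zeta)m\le(1+7\zeta)m. \tag{6.4}$$
From now on $R$ is the final retained set. By (6.4), $W^-=W\setminus R$ has at most $3m$ elements.

### 6.3 Step 2: Construction of the Core

Every nonnegative vector $h$ supported on $R$ satisfies $h^TAh\le\rho\|h\|_1^2+\sigma\|h\|_2^2$, because line 2 has stopped. By (6.2), the same holds for $h$ supported on $Q$. Taking $h=\mathbf 1_S/\sqrt{|S|}+\mathbf 1_T/\sqrt{|T|}$ gives
$$e(S,T)\le\sqrt{|S||T|}\,\big(\rho(|S|+|T|)+2\sigma\big)\qquad\text{if }S,T\subseteq R\text{ or }S,T\subseteq Q. \tag{6.5}$$

Start from $S=\emptyset$. As long as possible, add to $S$ a new node of $W\cap R$ that has more than $3\zeta\kappa\tau_-$ neighbors in $W^-\cup(O\cap R)\cup S$.

We claim that $|S|\le\zeta m$ at the end. For $m=0$, no node is ever added. Otherwise, suppose that $S$ reaches size $s=\lfloor\zeta m\rfloor+1\le m$. At that moment,
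$$e(S,W^-)+e(S,O\cap R)+e(S,S)>3\zeta\kappa\tau_-s .$$
By (6.5) and (6.1), each of the three terms is at most $s\sqrt{3/\zeta}\,(4\rho m+2\sigma)\le\zeta\kappa\tau_-s$. This contradiction proves the claim.

Define the core by $U=(W\cap R)\setminus(Y\cup S)$ and $U_a=U\cap C_a$. Since $I\setminus U\subseteq L\cup Y\cup W^-\cup S$, the bounds (4.5), (E1) and (6.1) give
$$f(I\setminus U)\le6\eta\gamma F_{\min}. \tag{6.6}$$
This implies (D4). Each $i\in U$ is $\zeta$-typical. By (E2) and the stopping rule for $S$, it has at most $4\zeta\kappa f_i$ neighbors in $(I\setminus U)\cup(O\cap R)$. So (D1)–(D3) hold in the graph on $R$, with $5\zeta\le\xi$ in place of $\xi$. Condition (D5) follows from (E4) and (6.1). By Lemma 1, each $U_a$ lies inside one class in line 3, and these $r$ classes are distinct.

Each retained outlier has at most $\tau$ neighbors in $R$. By (E1), (E3) and (6.1),
$$d(R\setminus U)\le e(L,I)+\zeta\tau(|Y|+|S|)+2m\tau\le\zeta\gamma F_{\min}.$$
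Also $d(U_a)$ is within $6\zeta\gamma F_a$ of $F_a$. The $r$ selected classes are therefore those that contain the sets $U_a$. After relabeling,
$$\hat C_a\cap U=U_a,\qquad|F_a/\hat F_a-1|\le8\zeta\gamma. \tag{6.7}$$

### 6.4 Concluding the Proof

Let $i\in C_a$ have $f_i\ge\tau_-$, and let $b\ne a$. Removed nodes have $1-x_j=0$, so (6.3) and (6.7) give
$$\begin{aligned}\hat F_aV_a(i)&\ge(1-\zeta\gamma)e(i,C_a)-e(i,L\cup Y)-e(i,S)-\sum_{j\in W}A_{ij}x'_j,\\ \hat F_bV_b(i)&\le e(i,C_b)+e(i,L\cup Y)+e(i,S)+\sum_{j\in O}A_{ij}(1-x_j).\end{aligned}$$
Put $\beta_j=x'_j+2\cdot\mathbf 1_{j\in S}$ on $W$, $\beta_j=1-x_j$ on $O$, and $\beta_j=0$ on $L$. By (6.4), $\sum_j\beta_j\le(1+9\zeta)m$. Using (6.7) and (E2),
$$\begin{aligned}F_{\min}\big(V_a(i)-V_b(i)\big)&\ge\hat\Delta_i-17\zeta\frac{8K}\varepsilon\kappa f_i-(1+8\zeta)\Big(2\zeta\kappa f_i+\sum_jA_{ij}\beta_j\Big)\\&\ge\hat\Delta_i-\varepsilon\Delta_i-(1+8\zeta)\sum_jA_{ij}\beta_j .\end{aligned}\tag{6.8}$$
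The last term is at most $(1+\varepsilon)m$, which proves (a). Part (b) follows from (a), because (E5) gives $\hat\Delta_i\ge(1-\varepsilon)\Delta_i$.

For (c), every core node has $\hat\Delta_i\ge(1-\zeta)\Delta_i$. By (6.8), it can be mislabeled only if $\sum_jA_{ij}\beta_j\ge\kappa f_i$. Each $j$ with $\beta_j>0$ has at most $\tau$ neighbors in $U$. So the sum of $f_i$ over the mislabeled core nodes is at most
$$\frac{2m\tau}\kappa\le\frac{2\eta}{\zeta^2\lambda}\le\frac{2K\eta}{\zeta^2}f(I),$$
by (6.1) and (4.1). Adding (6.6) proves (c). ∎

## Appendix A: Proof of Lemma 4

By (4.5) and (6.1), $f(W\cap C_a)\ge F_{\min}/2>\tau_+$ for each $a$. So every cluster has two bulk nodes, and $\Gamma\ge r\ge2$. Moreover,
$$\tau_+\ge\kappa\tau_-\ge\varepsilon\log n+\eta^{-1}\log2 .$$
Thus Lemma 2 applies to every inlier when $s\ge\zeta/2$. It shows that (E5) fails with probability at most $2n^{-2}$. We also use the Chernoff bound: a sum of independent Bernoulli variables with mean at most $V$ exceeds $t\ge V$ with probability at most $(eV/t)^t$.

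*(E1).* Let $Y^+\supseteq Y$ be the set of bulk nodes that are not $(\zeta/2)$-typical, and put $c=\zeta^2/(48K)$. By Lemma 2, (4.5) and Markov's inequality,
$$\mathbb P\big(|Y^+|\tau_+>\eta\gamma F_{\min}\big)\le2\eta^{-1}\Gamma^{2-c/\eta}n^{-c\varepsilon}\le\tfrac12n^{-\eta}. \tag{A.1}$$
The number of inlier edges meeting $L$ has mean at most $\eta\gamma F_{\min}$. It exceeds $\zeta\gamma F_{\min}/4$, which is at least $5\log n$, with probability at most $n^{-5}$. The quantity $e(L,I)$ is at most twice this number.

*(E2).* Let $Y^{(i)}$ be the set of $j\in W\setminus\{i\}$ that fail to be $\zeta$-typical for at least one of the two values of $A_{ij}$. This set is independent of the inlier edges at $i$. Since $\zeta\kappa\tau_-\ge2$, we have $Y\setminus\{i\}\subseteq Y^{(i)}\subseteq Y^+$. In particular, $f(Y^{(i)})\le\eta\gamma F_{\min}$ outside the event in (A.1).

Conditionally on any $Y^{(i)}$ obeying this bound, $e(i,L\cup Y^{(i)})$ has mean at most $2K\eta\kappa f_i$. It exceeds $\zeta\kappa f_i$ with probability at most $(2eK\eta/\zeta)^{\zeta\varepsilon\log n}\le n^{-5}$. Next, $e(i,C_b)$ has mean at most $K\lambda f_iF_b$, and $\lambda f_iF_b\ge\varepsilon\log n$. So the second bound fails with probability at most $n^{-8}$.

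*(E3).* The first bound fails at a given node with probability at most $(e\zeta)^{\tau_+/\zeta}\le n^{-5}$. If $f_i>4\tau$, then $\mathbb Ee(i,W)\ge f_i(1-K\lambda f(L))\ge3\tau$. The lower-tail Chernoff bound gives a failure probability of at most $e^{-\tau/6}\le n^{-5}$.

*(E4).* Apply Lemma 3 with $v=4\tau$ and $b=1$, and use $\log n\le\tau$.

Apart from (A.1) and (E5), we excluded at most $2n^2$ events, each of probability at most $n^{-5}$. A union bound completes the proof. ∎

## Appendix B: Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Draw the label $a$ of $i$ uniformly from $\{1,2\}$. Declare each $j\in C_{3-a}\setminus\{i\}$ an outlier independently with probability
$$s_j=\frac{(p-q)\theta_i\theta_j}{1-q\theta_i\theta_j}.$$
Join every outlier to $i$, and sample its other edges as in the original model.

We have $s_j+(1-s_j)q\theta_i\theta_j=p\theta_i\theta_j$. So $i$ is joined independently to each other node $j$ of $C_1\cup C_2$ with probability $p\theta_i\theta_j$, whatever $a$ is. The graph is therefore independent of $a$, and any estimator errs with probability at least $1/2$. By Chebyshev's inequality, there are more than $m$ outliers with probability at most $1/9$. Hence, for some label and some set of at most $m$ outliers, the error probability is at least $1/2-1/9>1/3$. ∎

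**Proof of Theorem 4, case $\Phi>1$.** Choose $t$ with $\theta_0\phi(t)-m_0t>1$. For large $n$, (4.2) holds with $\lambda=(p+q)/(2H_1^2)$, $\gamma=(p-q)/(2p+2q)$ and $K=2$. Then $\kappa\asymp1$ and $\Delta_i\le p_0\theta_i\log n$.

Take $\tau_-=f_{\min}\asymp\log n$ and a small fixed $\varepsilon$. Admissible weights are uniformly integrable, so (4.5) holds with $\tau_+$ a large constant multiple of $\log n$. Also $G_a=(1+o(1))n/r$ and $\theta_{\max}=o(n)$. The Chernoff bound with parameter $t$ gives, uniformly in $i$,
$$\mathbb P\big(\hat\Delta_i\le(1+\varepsilon)m+\varepsilon\Delta_i\big)\le r\,n^{-\theta_i(\phi(t)-\varepsilon p_0t-o(1))+(1+\varepsilon)m_0t}.$$
For small $\varepsilon$ this is $o(1/n)$, since $\theta_i\ge\theta_0$. A union bound and Theorem 2(a) finish this case.

**Case $\Phi<1$.** Let $x=\theta_0p_0/r$ and $y=\theta_0q_0/r$. We may assume $m_0\le x-y$, because $\Phi=0$ at $m_0=x-y$ and extra outliers can be left isolated. The maximizer $t$ in the definition of $\Phi$ then solves $xe^{-t}-ye^t=m_0$. Put $k=\lfloor ye^t\log n\rfloor$, and fix $c>0$ with $\Phi<1-c$.

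Split the $n+m$ nodes into a set $T$ of $n^{1-c}+O(1)$ targets of weight $\theta_0$ and equal-sized groups $V_1,\dots,V_r$. Give all groups the same list of weights in $[\theta_0,\log n]$, with empirical law tending to $\nu$ and mean tending to one. Give $V_a$ the label $a$, and give the targets independent uniform labels in $\{1,2\}$. Draw a planted graph $A^0$ on all the nodes.

Independently, draw $s\in\{1,2\}$ uniformly, and draw an $m$-subset $O\subseteq V_s$ with probability proportional to $\prod_{j\in O}\theta_j$. Given the labels and $O$, the remaining nodes form an admissible instance.

Call a target with label $a$ a *candidate* if, in $A^0$, it has exactly $k+m$ neighbors in $V_a$ and $k$ in $V_{3-a}$. These two counts are within total variation $O(\log^4n/n)$ of independent Poisson variables with means $(x+o(1))\log n$ and $(y+o(1))\log n$. By Stirling's formula, each target is a candidate with probability $n^{-\Phi+o(1)}$. These events are independent, so a first candidate $i$ exists with probability $1-o(1)$.

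Let $\mathcal E$ be the event that $i$ exists, has label $3-s$, and has no neighbor in $T\cup O$ in $A^0$. Each node lies in $O$ with probability $O(\log^2n/n)$, and $|T|p\to0$. Hence $\mathbb P(\mathcal E)=1/2-o(1)$. The adversary outputs $A^0$, except that on $\mathcal E$ it also joins $i$ to all of $O$.

Condition on $\mathcal E$, on $i$, on the labels of the other targets, and on the observed graph. The observed neighborhoods $N_1\subseteq V_1$ and $N_2\subseteq V_2$ of $i$ both have size $k+m$. The possible explanations are a label $a$ for $i$ together with an $m$-subset $O\subseteq N_{3-a}$. Under each of them $i$ is the first candidate, and each label has $\binom{k+m}m$ of them. Up to a common factor, each explanation has probability
$$(1+o(1))\,(\theta_0p)^{k+m}(\theta_0q)^k\prod_{j\in N_1\cup N_2}\theta_j\prod_{j\in V_a}(1-\theta_0\theta_jp)\prod_{j\in V_{3-a}}(1-\theta_0\theta_jq).$$
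The factor $1+o(1)$ absorbs the non-edges to $T$ and the $O(\log n)$ factors of the last two products that belong to neighbors. Apart from that factor, the expression does not depend on $a$ or $O$, because $V_1$ and $V_2$ have the same weights.

So each label has conditional probability $1/2+o(1)$. Exact recovery would reveal the label of $i$, and hence fails with probability at least $1/4-o(1)$. By averaging, the same holds for some fixed labels and outlier set. ∎
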